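# Risk Concentration for iid Losses: Fastest Convergence and Exact Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** For iid non-negative losses whose tail is regularly varying with index $-1/\xi$, the Value-at-Risk of a sum of $n$ losses is asymptotically $n^\xi$ times that of one loss. The convergence is known to be very slow in some models. We determine how fast it can be. For one given $n$ and any $\xi>0$, the rule can be exact at all high levels. For two values of $n$ and $\xi\le1$, the two errors, measured in units of capital, cannot both tend to zero, and we find the sharp lower bound. For $\xi>1$, a law that is not strictly stable can make both errors $O(\exp(-\mathrm{VaR}^\theta))$ if and only if $\theta<1/2$. Finally, among all real-valued losses that are unbounded above, exact proportionality at high levels for $n=2,3,4$ characterizes the strictly stable laws.

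## 1. Introduction

Risk capital for a portfolio, or for a holding period of several days, is often obtained by multiplying a stand-alone figure by a power of the number of risks. The square-root-of-time rule is the best known case; see Daníelsson and de Vries (2000) for its heavy-tailed version. Such rules are exact for strictly stable laws. They are used only at confidence levels close to 1, however, and one may hope that many other models obey them there.

Let $X,X_1,X_2,\dots$ be iid with distribution function $F$ and tail $\overline F=1-F$, and put $S_n=X_1+\dots+X_n$. We write
$$Q_n(\alpha)=\mathrm{VaR}_\alpha(S_n)=\inf\{x:\mathbb P(S_n\le x)\ge\alpha\},\qquad Q=Q_1 .$$
Except in Theorem 3.4, **we assume that $X\ge0$ and $\overline F\in RV_{-1/\xi}$ for some $\xi>0$**. The *risk concentration* then satisfies
$$C_n(\alpha)=\frac{Q_n(\alpha)}{nQ(\alpha)}\to n^{\xi-1},\qquad\alpha\to1. \tag{1}$$
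In units of capital, the error of the resulting rule is
$$r_n(\alpha)=Q_n(\alpha)-n^\xi Q(\alpha)=nQ(\alpha)\bigl(C_n(\alpha)-n^{\xi-1}\bigr).$$

Degen, Lambrigger and Segers (2010) expanded $C_n$ under second-order regular variation and showed that the convergence in (1) can be arbitrarily slow. Their expansion has two competing terms, one caused by the shape of the tail and one by the convolution. In a boundary case, which they treat in an addendum, the two have the same order. They can then cancel.

**Example 1.1.** Let $F$ be differentiable with $F(0)=0$, mean $1/3$, and $\overline F(x)=\varepsilon(x-1)^{-2}$ for large $x$. Then $r_n(\alpha)\to(n-1)/3-(\sqrt n-1)$; see Example 4.1. The error of the square-root rule tends to zero for four risks, although the capital tends to infinity. For nine risks it tends to twice the expected loss.

How far can this cancellation go? In other words, how *fast* can the convergence in (1) be?

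For a single portfolio size there is no limit, since $r_n$ can vanish identically near 1 (Theorem 3.1). Our main result, Theorem 3.2, answers the question for any two sizes, with no smoothness or second-order assumption. If $\xi\le1$, the best possible rate in (1) is $1/Q(\alpha)$, and we find the best constant. If $\xi>1$, laws that are not strictly stable can beat every power of $1-\alpha$, and an integral test decides which rates they reach. Theorem 3.4 treats exact scaling for real-valued losses that are unbounded above.

Second-order results for convolution tails go back to Omey and Willekens (1986) and Geluk et al. (1997); see Barbe and McCormick (2005, 2009) for further expansions. For the risk concentration, Mao and Hu (2013) removed a smoothness condition, Das and Kratz (2020) allowed dependence, and Chen et al. (2026) studied the first-order behavior for heterogeneous tails. These papers start from tails of a prescribed form. We know of no earlier lower bound on the error that holds for all regularly varying tails.

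Exact scaling is related to Pólya's (1923) characterization of the normal law by $S_2\overset d=\sqrt2X$, and to the continuation theory of distribution functions. Rossberg (1974) proved that an infinitely divisible law which agrees with a normal law on a half-line is normal. Ostrovskii and Ulanovskii (1989) gave further classes of measures determined by such restrictions. Kwaśnicki (2020) proved that a law with mass on $(0,\infty)$ is determined by the restrictions of all its convolution powers to that half-line. Theorem 3.4 involves only four convolution powers, and prescribes none of them anywhere.

Section 2 collects the tools and Section 3 states the results. Section 4 constructs the models which show that they are sharp. The remaining proofs are in the Appendix.

## 2. Preliminaries

Put $\beta=1/\xi$ and $a_k=k^\xi$, so that $a_k^\beta=k$.

### 2.1. Transforms and stable laws

Let $\phi(s)=\mathbb Ee^{-sX}$, $\ell=-\log\phi$ and $h_k(x)=\mathbb P(S_k>x)-\mathbb P(a_kX>x)$. Define
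$$d_k(s)=\phi(s)^k-\phi(a_ks)=\int_0^1\bigl(e^{-sQ_k}-e^{-sa_kQ}\bigr)d\alpha=-s\int_0^\infty e^{-sx}h_k(x)\,dx. \tag{2}$$
Taking logarithms in $\phi(a_ks)=\phi(s)^k\bigl(1-d_k(s)e^{k\ell(s)}\bigr)$ gives
$$\ell(a_ks)-k\ell(s)=d_k(s)e^{k\ell(s)}+O\bigl(d_k(s)^2\bigr),\qquad s\downarrow0. \tag{3}$$

A law is *strictly stable* with index $\beta$ if $S_k\overset d=k^{1/\beta}X$ for all $k$. Under our standing assumptions this means that $\beta<1$ and $\ell(s)=cs^\beta$ with $c>0$. Such a law has a continuous positive density on $(0,\infty)$, asymptotic to a multiple of $x^{-\beta-1}$. Its tail is an entire function of $x^{-\beta}$; see Feller (1971), Section XVII.6. In particular, the tail extends to a bounded analytic function on $\{\operatorname{Re}x\ge1\}$.

Standard facts on regular variation can be found in Bingham et al. (1987). We shall also use the following observation.

**Lemma 2.1.** *Suppose that $L(\lambda y)-L(y)\to0$ as $y\to\infty$, for every $\lambda>0$. Let $\eta(y)=y^{-\gamma}(\log y)^p$ with $\gamma>0$ and $p\ge0$. If $L(ay)-L(y)=O(\eta(y))$ for some $a>1$, then $L$ has a finite limit and $L(\infty)-L(y)=O(\eta(y))$.*

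*Proof.* We have $\sum_{j\ge0}\eta(a^jy)=O(\eta(y))$. Hence $L(a^jy)$ converges, as $j\to\infty$, to a limit within $O(\eta(y))$ of $L(y)$. By the first hypothesis, the limit does not depend on $y$. ∎

### 2.2. Measures with vanishing moments

**Definition 2.2.** A *weight* is a continuous non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(e^t)$ is convex in $t$ and $\omega(x)/\log x\to\infty$. We put
$$I(\omega)=\int_1^\infty\frac{\omega(x)}{x^{3/2}}\,dx .$$

Replacing $\omega(x)$ by $A\omega(Bx)$, with $A,B>0$, does not affect the finiteness of $I(\omega)$.

**Proposition 2.3.** *Let $\omega$ be a weight. A non-zero signed measure $\nu$ on $[0,\infty)$ with*
$$\int e^{\omega}\,d|\nu|<\infty,\qquad\int x^j\,\nu(dx)=0\quad(j=0,1,2,\dots)$$
*exists if and only if $I(\omega)<\infty$. It can then be chosen with a bounded density that vanishes on $[0,1)$ and is $O(e^{-\omega})$.*

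*Proof.* Put $q(y)=\omega(y^2)$. By the classical solution of Bernstein's approximation problem for even $q$ with $q(e^t)$ convex, the products of $e^{-q}$ with polynomials are dense in $C_0(\mathbb R)$ if and only if $\int q(y)(1+y^2)^{-1}dy=\infty$. See Carleson (1951) or Koosis (1988), Chapter VI. By duality, a non-zero measure $\lambda$ on $\mathbb R$ with $\int e^q\,d|\lambda|<\infty$ and vanishing moments exists exactly when $I(\omega)<\infty$.

Given $\nu$, the symmetric measure whose image under $y\mapsto y^2$ is $\nu$ is such a $\lambda$. Conversely, if $I(\omega)<\infty$, take $\lambda$ for the weight $2\omega(2x)$. The images of $\lambda(dy)$ and $y\lambda(dy)$ under $y\mapsto y^2$ are not both zero. Both have vanishing moments and integrate $e^{\omega(2x)}$. Convolving a non-zero one with the uniform law on $[1,2]$ gives the required $\nu$. ∎

### 2.3. Functions of bounded type

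Let $H^\infty$ be the space of bounded analytic functions on the upper half-plane, identified with their boundary values. Let $\mathcal H$ be the algebra of functions $f$ with $e^{iKz}f\in H^\infty$ for some $K\ge0$. A quotient of two elements of $\mathcal H$ is said to be of *bounded type*. We use the following facts; see Garnett (1981), Chapter II.

* A non-zero element of $\mathcal H$ is non-zero almost everywhere on $\mathbb R$.
* A finite signed measure $\lambda$ vanishes on some right half-line if and only if $t\mapsto\int e^{-itx}\lambda(dx)$ belongs to $\mathcal H$. This is a form of the Paley–Wiener theorem.
* A non-zero function $f$ of bounded type with bounded boundary values can be written as $g/\Theta$, where $g\in H^\infty$, $\Theta$ is inner, and the two have no common inner factor.

Let $\Theta_f$ be this $\Theta$ with its exponential factor $e^{i\tau z}$ removed. For an inner function $J$, we then have $Jf\in\mathcal H$ if and only if $\Theta_f$ divides $J$. Up to unimodular constants, it follows that
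$$\Theta_{f^k}=\Theta_f^k,\qquad\Theta_{f(a\,\cdot)}=\Theta_f(a\,\cdot)\quad(a>0),\qquad\Theta_{f+h}=\Theta_f\quad(h\in\mathcal H). \tag{4}$$

## 3. Main results

For one portfolio size, every exponent $\xi$ is compatible with exact scaling. This includes $\xi\le1/2$, where no stable law has the corresponding tail.

**Theorem 3.1.** *For every $n\ge2$ and $\xi>0$ there is a continuous law $F$ on $(0,\infty)$, not stable, such that $x^{1/\xi}\overline F(x)$ has a finite positive limit and $C_n(\alpha)=n^{\xi-1}$ for all $\alpha$ in some interval $(\alpha_0,1)$.*

*Proof.* See the Appendix. ∎

Now fix two sizes $2\le m<n$, and measure the joint error by
$$\Delta(\alpha)=\frac{|r_m(\alpha)|}{m^\xi-1}+\frac{|r_n(\alpha)|}{n^\xi-1}.$$

**Theorem 3.2.** *Let $X\ge0$ and $\overline F\in RV_{-1/\xi}$.*

*(i) Case $\xi<1$. With $\mu=\mathbb EX$,*
$$\limsup_{\alpha\to1}\Delta(\alpha)\ \ge\ \mu\left(\frac{n-1}{n^\xi-1}-\frac{m-1}{m^\xi-1}\right)>0 .$$

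*(ii) Case $\xi=1$. Either $\limsup_{\alpha\to1}\Delta(\alpha)=\infty$, or $x\overline F(x)\to c\in(0,\infty)$ and*
$$\limsup_{\alpha\to1}\Delta(\alpha)\ \ge\ c\left(\frac{n\log n}{n-1}-\frac{m\log m}{m-1}\right)>0 .$$

*(iii) Case $\xi>1$. If $\Delta(\alpha)=O\bigl(e^{-\omega(Q(\alpha))}\bigr)$ as $\alpha\to1$, for a weight with $I(\omega)=\infty$, then $F$ is strictly stable.*

*All three statements are sharp. Equality is attained in (i) and (ii), for every $\xi\le1$ and all $m<n$. For every $\xi>1$ and every weight with $I(\omega)<\infty$, some law that is not strictly stable has $r_k(\alpha)=O\bigl(e^{-\omega(Q(\alpha))}\bigr)$ for each $k\ge2$.*

*Proof.* See the Appendix for (i)–(iii), and Section 4 for sharpness. ∎

In the fast convergence case of Degen et al. (2010), their expansion of $C_n(\alpha)-n^{\xi-1}$ has a leading term of order $1/Q$, $(\log Q)/Q$ or $1-\alpha$, according as $\xi<1$, $\xi=1$ or $\xi>1$. For two sizes at once, the first rate is therefore the best possible, and the second can be improved by exactly the logarithm. The third can be improved far more. An error $O(\exp(-\sqrt Q/\log^2Q))$ is possible without strict stability, while an error $O(\exp(-\sqrt Q/\log Q))$ forces $r_k\equiv0$ for every $k$.

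**Corollary 3.3.** *For non-negative losses with $\overline F\in RV_{-1/\xi}$, the functions $C_m$ and $C_n$ are both constant near 1 if and only if $F$ is strictly stable.*

With the three sizes 2, 3 and 4, neither positivity nor regular variation is needed.

**Theorem 3.4.** *Let $X$ be real-valued and unbounded above. If $C_2$, $C_3$ and $C_4$ are constant on some interval $(\alpha_0,1)$, then $X$ is strictly stable. In particular,*
$$\mathrm{VaR}_\alpha(S_k)=\sqrt k\;\mathrm{VaR}_\alpha(X),\qquad k=2,3,4,\quad\alpha_0<\alpha<1,$$
*holds if and only if $X$ is normal with mean zero.*

*Proof.* See the Appendix. ∎

**Remarks.**

i) By Theorem 3.1 with $n=2$ and $\xi=1/2$, Pólya's characterization fails when his equation is imposed only on a half-line. Theorem 3.4 restores it. We do not know whether $C_4$ can be omitted for general real-valued losses.

ii) Unboundedness is needed. A law with an atom at a finite positive right endpoint has $C_k=1$ near 1 for every $k$.

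iii) If $\mathbb EX^+<\infty$, then Expected Shortfall is $(1-\alpha)^{-1}\int_\alpha^1Q$, and it scales exactly on $(\alpha_0,1)$ if and only if VaR does. For such losses, Theorems 3.1 and 3.4 and Corollary 3.3 thus also hold under Expected Shortfall.

## 4. Examples

The following three models prove the sharpness claims in Theorem 3.2.

**Example 4.1 (shifted Pareto tail).** Let $\xi<1$. Let $F$ be differentiable, with $F(0)=0$ and $\overline F(x)=\varepsilon(x-1)^{-\beta}$ for $x\ge2$. Any mean $\mu\in(0,1)$ can be obtained by taking $\varepsilon$ small and placing the remaining mass suitably in $(0,2)$.

For differentiable $F$ with $F(0)=0$ and $xF'(x)/\overline F(x)\to\beta>1$, one has
$$\mathbb P(S_k>x)=k\overline F(x)+k(k-1)\mu F'(x)(1+o(1));$$
see Barbe and McCormick (2005), or Proposition 2.4 of Degen et al. (2010). Here the right side equals $k\overline F\bigl(x-(k-1)\mu+o(1)\bigr)$. Since $Q(\alpha)=1+(\varepsilon/(1-\alpha))^\xi$ near 1, we get
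$$r_k(\alpha)\to(k-1)\mu-(k^\xi-1).$$
The choice $\mu=(m^\xi-1)/(m-1)$ gives equality in (i).

**Example 4.2 (truncated Landau law).** Let $Z$ be the 1-stable variable with $\mathbb Ee^{-sZ}=e^{s\log s}$. Its density is asymptotic to $x^{-2}$. For $b\ge0$, let $G$ be the law of $Y=Z+b$. Then $G^{*k}$ is the law of $kY+k\log k$, and its density satisfies $g_k(x)\sim kx^{-2}$.

Put $X=Y\mathbf 1_{\{Y>b\}}$, so that $\xi=1$ and $c=1$. The number
$$\delta=\mathbb E(X-Y)=\mathbb EZ^--b\,\mathbb P(Z\le0)$$
takes every negative value as $b$ varies.

Let $\nu=F-G$. The tail of $\nu^{*j}$ is integrable over $\mathbb R$ and vanishes on $[jb,\infty)$. Its integral is $\delta$ for $j=1$ and zero for $j\ge2$. For $j<k$, its convolution with $g_{k-j}$ is the tail of $\nu^{*j}*G^{*(k-j)}$. Expanding $(G+\nu)^{*k}$ and using dominated convergence, we find
$$\mathbb P(S_k>x)=\overline{G^{*k}}(x)+\frac{k(k-1)\delta+o(1)}{x^2}=\overline{G^{*k}}\bigl(x-(k-1)\delta+o(1)\bigr).$$
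The high quantiles of $F$ and $G$ coincide, so $r_k(\alpha)\to k\log k+(k-1)\delta$. The choice $\delta=-m\log m/(m-1)$ gives equality in (ii).

The last example perturbs a stable law without changing its pseudomoments. This device is familiar from rates of convergence to stable laws; see Christoph and Wolf (1992).

**Example 4.3 (perturbed stable law).** Let $\xi>1$ and $I(\omega)<\infty$, and let $G$ have Laplace transform $\exp(-s^\beta)$. Take $\nu$ from the last sentence of Proposition 2.3, for the weight $\tilde\omega(x)=2\omega(8x)$. After multiplying $\nu$ by a small constant, $F=G+\nu$ is a continuous probability law with $\overline F\sim\overline G$. It is not strictly stable, because $G$ is the only positive strictly stable law with these tail asymptotics.

Fix $1\le j\le k$ and let $H$ be the tail of $G^{*(k-j)}$. Below, $K$ denotes constants that do not depend on $x$, $y$ or $N$. For $x\ge4k$, the function $y\mapsto H(x-y)$ extends analytically to $|y|\le x/2$ and is bounded there by $K$. Its $i$-th Taylor coefficient at 0 is thus at most $K(2/x)^i$ in modulus. If $P_N$ is its Taylor polynomial of degree less than $N$, then
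$$|H(x-y)-P_N(y)|\le K(4y/x)^N,\qquad y\ge0 .$$
For $y\le x/4$ this follows by summing the remainder, and for $y>x/4$ by bounding $H$ and $P_N$ separately.

The measure $\nu^{*j}$ annihilates polynomials, and $(y_1+\dots+y_j)^N\le k^N\sum_iy_i^N$. With $u=x/(4k)$, we obtain
$$\left|\int H(x-y)\,\nu^{*j}(dy)\right|\le K\int(y/u)^N\,|\nu|(dy).$$
By convexity, there is $p\ge0$ with $\tilde\omega(y)\ge\tilde\omega(u)+p\log(y/u)$ for all $y>0$. Taking $N=\lfloor p\rfloor$ gives $(y/u)^N\le u\,e^{\tilde\omega(y)-\tilde\omega(u)}$ for $y\ge1$. Expanding $(G+\nu)^{*k}$ now yields
$$\mathbb P(S_k>x)-\overline{G^{*k}}(x)=O\bigl(x\,e^{-\tilde\omega(x/(4k))}\bigr).$$

Put $x=Q_k(\alpha)$, and let $Q_G$ be the quantile function of $G$. Then $x\sim a_kQ\sim a_kQ_G$ and $a_k\ge k$, so eventually $x/(4k)\ge Q/8$. The density of $G^{*k}$ eventually exceeds $x^{-2}$. By the mean value theorem,
$$Q_k-a_kQ_G=O\bigl(Q^3e^{-2\omega(Q)}\bigr)=O\bigl(e^{-\omega(Q)}\bigr).$$
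This includes $k=1$. Hence $r_k=O(e^{-\omega(Q)})$ for every $k\ge2$.

## Appendix

### Proof of Theorem 3.1

We iterate monotonically between two barriers, a method familiar from fixed points of the smoothing transformation; compare Durrett and Liggett (1983).

Write $a=a_n$ and fix $0<\delta<\min(\beta,1)$. For small $\varepsilon>0$, let $\mathcal K$ be the set of laws with
$$\overline F(x)=\max\{1-x/\varepsilon,\ \overline F(1)\},\qquad0\le x\le1 .$$
A member of $\mathcal K$ is determined by its tail on $[1,\infty)$. Let $\mathcal TF$ be the member whose tail there is $\overline{F^{*n}}(ax)$. The map $\mathcal T$ preserves the stochastic order. Define $F_\pm\in\mathcal K$ by the decreasing functions
$$\overline F_\pm(x)=\varepsilon\bigl(x^{-\beta}\pm\tfrac12x^{-\beta-\delta}\bigr),\qquad x\ge1 .$$

We claim that for $F=F_\pm$, uniformly in $y\ge a$ and small $\varepsilon$,
$$\mathbb P(S_n>y)=n\overline F(y)+O\bigl(\varepsilon^{1+\delta}y^{-\beta-\delta}\bigr). \tag{5}$$
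The lower bound follows from $S_n\ge\max_iX_i$ and Bonferroni's inequality.

For the upper bound, put $b=(1-1/a)/n$ and take $\varepsilon<b$. The probability that two summands exceed $by$ is $O(\varepsilon^2y^{-2\beta})$. The rest of the event $\{S_n>y\}$ has probability at most
$$n\,\mathbb E\,\overline F\Bigl(y-\sum_{i<n}\min(X_i,by)\Bigr)\le n\overline F(y)+O(\varepsilon y^{-\beta-1})\,\mathbb E\min(X,y),$$
because the argument of $\overline F$ lies in $[y/a,y]\subset[1,\infty)$. Finally, $\mathbb E\min(X,y)\le y^{1-\delta}\mathbb EX^\delta=O(\varepsilon^\delta y^{1-\delta})$. This proves (5).

We have $n\overline F_\pm(ax)=\varepsilon(x^{-\beta}\pm\frac12a^{-\delta}x^{-\beta-\delta})$ and $a^{-\delta}<1$. For small $\varepsilon$, (5) therefore gives
$$F_-\le_{st}\mathcal TF_-\le_{st}\mathcal TF_+\le_{st}F_+ .$$
The laws $\mathcal T^jF_-$ thus increase to a law $F\le_{st}F_+$, and $\overline F(x)\sim\varepsilon x^{-\beta}$. Under the quantile coupling, the variables and their sums increase almost surely, so their tails converge at every point. Hence $\mathcal TF=F$, which means that
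$$\mathbb P(S_n>ax)=\overline F(x),\qquad x\ge1 .$$
Consequently $Q_n(\alpha)=aQ(\alpha)$ for $\alpha>F(1)$.

The law $F$ has no atoms in $[0,1]$, and $F\{x\}=F^{*n}\{ax\}$ for $x>1$. Its total atomic mass $p<1$ therefore satisfies $p\le p^n$, so $p=0$. It is not stable, since its support has a gap containing $(\varepsilon,1)$. ∎

### Proof of Theorem 3.2, parts (i) and (ii)

Throughout, $k\in\{m,n\}$. We may assume that $\limsup\Delta<\infty$, so that $r_m$ and $r_n$ are bounded on $(0,1)$.

In both cases we construct probability measures $\pi_y$ on $(0,1)$ that concentrate at 1 as $y\to\infty$, and a bounded continuous function $D$, neither depending on $k$. With $\bar r_k(y)=\int r_k\,d\pi_y$, they will satisfy
$$a_kD(y)-D(a_ky)=\bar r_k(y)-b_k+o(1),\qquad y\to\infty, \tag{6}$$
where $b_k=(k-1)\mu$ in case (i) and $b_k=ck\log k$ in case (ii).

This suffices. Divide (6) by $a_k-1$ and subtract the equation for $m$ from the one for $n$. The left side becomes
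$$\frac{D(y)-D(a_ny)}{a_n-1}-\frac{D(y)-D(a_my)}{a_m-1},$$
whose integral against $dy/y$ over $[y_0,Y]$ is bounded in $Y$. Hence
$$\frac1{\log Y}\int_{y_0}^Y\left(\frac{\bar r_n(y)}{a_n-1}-\frac{\bar r_m(y)}{a_m-1}\right)\frac{dy}y\ \to\ \frac{b_n}{a_n-1}-\frac{b_m}{a_m-1}.$$
The expression in brackets is at most $\int\Delta\,d\pi_y$, so $\limsup\Delta$ is at least the right side. This is the stated bound. It is positive because $x^\xi$ is strictly concave for $\xi<1$ and $x\log x$ is strictly convex.

*Proof of (6) for $\xi<1$.* Fix a smooth non-decreasing function $\psi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Put
$$T(y)=\mathbb E\psi(X/y),\qquad T_1(y)=\mathbb E\psi'(X/y),\qquad\pi_y(d\alpha)=\frac{\psi'(Q(\alpha)/y)}{T_1(y)}\,d\alpha .$$
By regular variation, $T/\overline F$ and $T_1/\overline F$ have finite positive limits. Let $\vartheta=\lim T_1/T$.

We compute $\mathbb E\psi(S_k/y)$ in two ways. If no summand exceeds $y/k$, then $\psi(S_k/y)=0$. The probability that two summands do so is $O(\overline F(y)^2)=o(\overline F(y)/y)$. Otherwise exactly one does, say $X_1$. Let $W=X_2+\dots+X_k$ and $A=\{X_2,\dots,X_k\le y/k\}$, and use
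$$\psi(S_k/y)=\psi(X_1/y)+\psi'(X_1/y)\,W/y+O(W^2/y^2).$$
Since the mean is finite, $\mathbb P(A)=1-o(1/y)$, $\mathbb E(W;A)\to(k-1)\mu$ and $\mathbb E(W^2;A)=o(y)$. By independence,
$$\mathbb E\psi(S_k/y)=kT(y)\left(1+\frac{\vartheta(k-1)\mu+o(1)}y\right). \tag{7}$$

On the other hand, $Q_k=a_kQ+r_k$ with $r_k$ bounded. A Taylor expansion, whose remainder vanishes for large $y$ unless $Q>y/2$, gives
$$\mathbb E\psi\Bigl(\frac{S_k}{a_ky}\Bigr)=\int_0^1\psi\Bigl(\frac Qy+\frac{r_k}{a_ky}\Bigr)d\alpha=T(y)\left(1+\frac{\vartheta\,\bar r_k(y)+o(1)}{a_ky}\right).$$
Compare this with (7) at $a_ky$. For $L(y)=\vartheta^{-1}\log(y^\beta T(y))$, we obtain
$$L(a_ky)-L(y)=\frac{\bar r_k(y)-(k-1)\mu+o(1)}{a_ky}.$$
As $T\in RV_{-\beta}$, Lemma 2.1 shows that $D(y)=y\,(L(\infty)-L(y))$ is bounded. The last display is then (6).

*Proof of (6) for $\xi=1$.* Now $a_k=k$. Put $M(y)=y\,\ell(1/y)$. Since $\mathbb EX^{3/4}<\infty$, we have $1-\phi(1/y)=O(y^{-3/4})$, and so
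$$M(y)=\int_0^\infty e^{-x/y}\,\overline F(x)\,dx+O(y^{-1/2}).$$
Potter's bounds and the identity $\int_0^\infty(e^{-u/\lambda}-e^{-u})\,du/u=\log\lambda$ give
$$M(\lambda y)-M(y)=(\log\lambda+o(1))\,y\overline F(y),\qquad\lambda>0. \tag{8}$$

Define
$$b_k=\int_0^1r_k\,d\alpha,\qquad\pi_y(d\alpha)=\frac{1-e^{-Q(\alpha)/y}}{1-\phi(1/y)}\,d\alpha .$$
At $s=1/(ky)$, formula (2) reads $d_k(s)=-s\int_0^1r_ke^{-Q/y}\,d\alpha+O(s^2)$. Inserting this in (3) gives
$$M(ky)-M(y)=\frac1k\Bigl(b_k-\bar r_k(y)\bigl(1-\phi(1/y)\bigr)\Bigr)e^{M(ky)/y}+O(1/y). \tag{9}$$
The right side is $b_k/k+O(y^{-3/4})$. By (8), $y\overline F(y)\to c=b_k/(k\log k)$. Moreover $c>0$, since the slowly varying function $y\overline F(y)$ cannot be $O(y^{-3/4})$.

It follows that $M(y)\sim y(1-\phi(1/y))\sim c\log y$. In particular, $\pi_y$ gives mass $O(1/\log y)$ to each interval $(0,\alpha_1]$ with $\alpha_1<1$. For $L(y)=\log y-M(y)/c$, formula (9) becomes
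$$L(ky)-L(y)=\frac{\log y}{ky}\bigl(\bar r_k(y)-b_k+o(1)\bigr).$$
By (8) and Lemma 2.1, $D(y)=(y/\log y)(L(\infty)-L(y))$ is bounded, and (6) follows. ∎

### Proof of Theorem 3.2, part (iii)

Again let $k\in\{m,n\}$. By hypothesis, $|r_k|\le Ke^{-\omega(Q)}\le K$ on $(0,1)$ for some $K$. We have
$$h_k(x)=\int_0^1\bigl(\mathbf 1_{\{Q_k>x\}}-\mathbf 1_{\{a_kQ>x\}}\bigr)d\alpha,$$
so Fubini's theorem gives
$$\int_0^\infty|h_k(x)|\,e^{\omega(x/(2a_k))}\,dx\le\int_0^1|r_k|\,e^{\omega((Q+K)/2)}\,d\alpha<\infty. \tag{10}$$
Thus $h_k$ has moments of all orders. By (2), $d_k(s)$ has an asymptotic expansion in $s,s^2,\dots$ whose coefficients are non-zero multiples of these moments.

Since $\beta<1$, the function $\Lambda(s)=s^{-\beta}\ell(s)$ is slowly varying at 0, by Karamata's theorem. By (3),
$$\Lambda(a_ks)-\Lambda(s)=\frac{d_k(s)e^{k\ell(s)}+O(d_k(s)^2)}{ks^\beta}=O(s^{1-\beta}). \tag{11}$$
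Lemma 2.1, applied to $\log\Lambda(1/y)$ with $\eta(y)=y^{-(1-\beta)/2}$, shows that $\Lambda(s)\to c\in(0,\infty)$ as $s\downarrow0$.

We claim that all moments of $h_m$ and $h_n$ vanish. If not, there is an integer $j\ge1$ such that
$$d_k(s)=e_ks^j+O(s^{j+1}),\qquad(e_m,e_n)\ne(0,0).$$
As $e^{k\ell(s)}=1+kcs^\beta+o(s^\beta)$ and $\beta<1$, formula (11) gives
$$\Lambda(a_ks)-\Lambda(s)=\frac{e_k}ks^{j-\beta}+ce_ks^j+o(s^j).$$
Sum this relation over the points $s/a_k,\ s/a_k^2,\dots$. With $z=j\xi>1$, the result is
$$\Lambda(s)=c+\frac{e_k}{k^z-k}\,s^{j-\beta}+\frac{ce_k}{k^z-1}\,s^j+o(s^j).$$
The left side does not depend on $k$, so neither do the two coefficients. Hence $e_m$ and $e_n$ are both non-zero, and taking the ratio of the coefficients gives
$$\frac{m^z-1}{m-1}=\frac{n^z-1}{n-1}.$$
This contradicts the strict convexity of $x^z$, and proves the claim.

By (10) and Proposition 2.3, $h_m=0$ almost everywhere. So $d_m\equiv0$, and $\Lambda(a_ms)=\Lambda(s)$ for all $s>0$. Therefore $\Lambda\equiv c$, that is, $\ell(s)=cs^\beta$. ∎

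### Proof of Theorem 3.4

In this proof, $a_k>0$ denotes the constant value of $kC_k$ near 1, for $k=2,3,4$. The laws of $S_k$ and $a_kX$ agree on a right half-line. With $\varphi(t)=\mathbb Ee^{-itX}$, this means that
$$\chi_k(t):=\varphi(t)^k-\varphi(a_kt)\in\mathcal H. \tag{12}$$

*Step 1: $a_k\ge1$ and $a_4=a_2^2$.* Choose $M$ with $\mathbb P(S_{k-1}\ge-M)\ge0.9$. Apply Bonferroni's inequality to the events $\{X_i>x+M,\ S_k-X_i\ge-M\}$. For large $x$,
$$\overline F(x/a_k)=\mathbb P(S_k>x)\ge\tfrac32\,\overline F(x+M).$$
Hence $a_k\ge1$, and $\overline F$ is not slowly varying.

Let $\kappa>1$. The tails of $S_2$ and $a_2X$ agree near $+\infty$ and tend to 1 at $-\infty$. So for some $M'$ and all real $x$,
$$\mathbb P(S_2>x)\le\kappa\,\mathbb P(a_2X>x-M'),$$
and the same holds with $S_2$ and $a_2X$ exchanged. Apply this to the two independent halves of $S_4$. For large $x$,
$$\overline F(x/a_4)\le\kappa^2\,\overline F\bigl((x-2M')/a_2^2\bigr),$$
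and the same holds with $a_4$ and $a_2^2$ exchanged. Since $\kappa>1$ is arbitrary, $a_4\ne a_2^2$ would give $\overline F(\lambda x)/\overline F(x)\to1$ for some $\lambda>1$. By monotonicity, $\overline F$ would then be slowly varying, which we have excluded.

*Step 2: homogeneity.* Let $f\not\equiv0$ be continuous on $\mathbb R$ or on the open upper half-plane, with $f(a_kz)=kf(z)$ for $k=2,3$. We show that there is $\beta>0$ with $f(\lambda z)=\lambda^\beta f(z)$ for all $\lambda>0$.

Clearly $a_k\ne1$, so $a_k^{\beta_k}=k$ for some $\beta_k>0$. For each $z$, the continuous function $t\mapsto e^{-\beta_kt}f(e^tz)$ has period $\log a_k$. Comparing growth along a ray on which $f\not\equiv0$ gives $\beta_2=\beta_3=\beta$. The two periods then have the irrational ratio $\log2/\log3$, so these functions are constant.

*Step 3: $\varphi$ is not of bounded type.* The use of the canonical factorization to study convolution powers on a half-line follows Kwaśnicki (2020).

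Suppose that $\varphi$ is of bounded type, and write $\Theta=\Theta_\varphi$. By (4) and (12),
$$|\Theta(a_kz)|=|\Theta(z)|^k,\qquad k=2,3,\quad\operatorname{Im}z>0 .$$
A zero of multiplicity $p$ at $z$ would produce one of multiplicity $p/2^j$ at $z/a_2^j$, for every $j$. So $\Theta$ has no zeros. The function $u=-\log|\Theta|$ is therefore non-negative and harmonic, with boundary values 0 almost everywhere.

Suppose that $u\not\equiv0$. Then $u>0$, and Step 2 gives $u(\lambda e^{i\theta})=\lambda^\beta v(\theta)$. Harmonicity gives $v''+\beta^2v=0$, and the boundary values give $v(0)=v(\pi)=0$. Positivity forces $\beta=1$, so $u$ is a multiple of $\operatorname{Im}z$. This is impossible, because $\Theta$ has no exponential factor.

Thus $\Theta$ is constant and $\varphi\in\mathcal H$. But then $X$ is bounded above, contrary to our assumption.

*Step 4: conclusion.* Square the identity $\varphi(t)^2=\varphi(a_2t)+\chi_2(t)$ and use $a_4=a_2^2$. This gives
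$$2\chi_2(t)\,\varphi(a_2t)=\chi_4(t)-\chi_2(a_2t)-\chi_2(t)^2 .$$
The right side belongs to $\mathcal H$, so Step 3 forces $\chi_2\equiv0$. Hence $\chi_3(a_2t)=\varphi(t)^6-\varphi(a_3t)^2$, which can be written as
$$2\chi_3(t)\,\varphi(a_3t)=\chi_3(a_2t)-\chi_3(t)^2 .$$
By Step 3 again, $\chi_3\equiv0$.

We now have $\varphi(a_kt)=\varphi(t)^k$ on $\mathbb R$ for $k=2,3$. Since $\varphi\not\equiv1$, we have $a_2>1$. Then $\varphi$ has no zeros, for they would accumulate at 0. Step 2, applied to the continuous logarithm of $\varphi$, yields $\varphi(k^{1/\beta}t)=\varphi(t)^k$ for every $k$. So $X$ is strictly stable.

If $a_2=\sqrt2$, then $\beta=2$ and $X$ is normal with mean zero. The converse is immediate. ∎

## References

Barbe, Ph., McCormick, W.P., 2005. Asymptotic expansions of convolutions of regularly varying distributions. *J. Aust. Math. Soc.* 78, 339–371.

Barbe, Ph., McCormick, W.P., 2009. Asymptotic expansions for infinite weighted convolutions of heavy tail distributions and applications. *Mem. Amer. Math. Soc.* 197 (922).

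Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. *Regular Variation.* Cambridge University Press.

Carleson, L., 1951. On Bernstein's approximation problem. *Proc. Amer. Math. Soc.* 2, 953–961.

Chen, Y., Cheung, K.C., Ling, H.K., Tang, Q., Yam, S.C.P., 2026. Asymptotic diversification of Value-at-Risk with heterogeneous tails. arXiv:2611.41694.

Christoph, G., Wolf, W., 1992. *Convergence Theorems with a Stable Limit Law.* Akademie Verlag.

Daníelsson, J., de Vries, C.G., 2000. Value-at-Risk and extreme returns. *Ann. Économ. Statist.* 60, 239–270.

Das, B., Kratz, M., 2020. Risk concentration under second order regular variation. *Extremes* 23, 381–410.

Degen, M., Lambrigger, D.D., Segers, J., 2010. Risk concentration and diversification: second-order properties. *Insurance Math. Econom.* 46, 541–546. arXiv:0910.2367.

Durrett, R., Liggett, T.M., 1983. Fixed points of the smoothing transformation. *Z. Wahrsch. Verw. Gebiete* 64, 275–301.

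Feller, W., 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Garnett, J.B., 1981. *Bounded Analytic Functions.* Academic Press.

Geluk, J., de Haan, L., Resnick, S., Stărică, C., 1997. Second-order regular variation, convolution and the central limit theorem. *Stochastic Process. Appl.* 69, 139–159.

Koosis, P., 1988. *The Logarithmic Integral I.* Cambridge University Press.

Kwaśnicki, M., 2020. Random walks are determined by their trace on the positive half-line. *Ann. H. Lebesgue* 3, 1389–1397.

Mao, T., Hu, T., 2013. Second-order properties of risk concentrations without the condition of asymptotic smoothness. *Extremes* 16, 383–405.

Omey, E., Willekens, E., 1986. Second order behaviour of the tail of a subordinated probability distribution. *Stochastic Process. Appl.* 21, 339–353.

Ostrovskii, I.V., Ulanovskii, A.M., 1989. Classes of complex-valued Borel measures that can be uniquely determined by restrictions. *Zap. Nauchn. Sem. LOMI* 170, 233–253.

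Pólya, G., 1923. Herleitung des Gaußschen Fehlergesetzes aus einer Funktionalgleichung. *Math. Z.* 18, 96–108.

Rossberg, H.-J., 1974. On a problem of Kolmogorov concerning the normal distribution. *Theory Probab. Appl.* 19, 795–798.
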